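# Minimax Regression with Asymmetric Heavy-Tail Noise Whose Scale Depends on the Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Under asymmetric heavy-tail noise, robust regression estimators are biased, and correcting them requires information from the tail. Takeuchi, Bengio and Kanamori observed that the correction is low-dimensional when the noise scale is a function of the conditional mean. We determine how much any estimator can gain from this structure. Suppose that the regression function is $s$-Hölder in $d$ variables and the unknown scale function is $\beta$-Hölder. Suppose also that the scale and the input density are bounded above and away from zero, and that the noise ranges over all centered laws with a bounded moment of order $\alpha\in(1,2)$. With $q=\alpha/(\alpha-1)$, the minimax squared error is $n^{-2/\kappa}$ up to constant factors, where

$$\kappa=\max\Big\{q,\ \ 2+\frac ds+(1-\beta)_+(q-2),\ \ q+\frac{1-\beta(q-2)}{s}\Big\}.$$

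The third term is the price of not knowing the scale function. It can dominate even when that function is Lipschitz and the noise law is known. The lower bound uses gamma noise whose shape depends on $n$. The upper bound uses multiscale truncation along the level sets of a pilot estimate, analyzed with a quantitative Sard theorem.

## 1 Introduction

In data such as insurance claims, a few large observations carry much of the mean. An estimator that keeps them is unstable, and one that discards them is biased. Takeuchi, Bengio and Kanamori [1] proposed to fit most of a regression model through conditional quantiles, and then to correct the fit by least squares with very few parameters. Their method, RRAT, is designed for the model

$$Y=g(X)+Z\,\sigma(g(X)), \tag{1}$$

where $Z$ is centered and independent of $X$, and $\sigma$ is an unknown positive function. They proved that two conditional quantiles determine $g$ in this model, and that one suffices under a monotonicity condition. For additive noise they also computed the asymptotic risk. The variance of $Z$ enters it only once, however many parameters $g$ has.

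Our goal is to find out how far this gain extends over the model (1), for any estimator. We measure the smoothness of $g$ and $\sigma$ by Hölder exponents $s,\beta>0$. We measure the tail by the condition $E|Z|^\alpha\le1$, where $1<\alpha<2$. Put $q=\alpha/(\alpha-1)>2$ and $b=\min(\beta,1)$, and define

$$\kappa_0=q,\qquad \kappa_1=2+\frac ds+(1-b)(q-2),\qquad \kappa_2=q+\frac{1-\beta(q-2)}s,\qquad \kappa=\max_i\kappa_i. \tag{2}$$

When $\sigma$ and the density of $X$ are bounded above and away from zero, we show that the minimax risk from $n$ observations has order $n^{-2/\kappa}$. There are no logarithmic factors, even where two of the exponents coincide. The worst case is taken over all admissible noise laws at each sample size.

Any Hölder bound on $\sigma$ therefore gives a polynomial gain over unstructured noise. The gain can nevertheless be polynomially smaller than the additive case suggests. We also determine the rate when $\sigma$, the law of $Z$, or both are known.

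We use the following notation. The input space is $[0,1]^d$, and $\|\cdot\|$ is its Lebesgue $L_2$ norm. The **risk** of an estimator $\hat g$ based on $n$ i.i.d. pairs is $E\|\hat g-g\|^2$. With $k=\lceil s\rceil-1$, the norm $\|h\|_{C^s}$ is the largest of the sup norms of the derivatives of order at most $k$ and the $(s-k)$-Hölder constants of those of order $k$. We write $\mathcal G=\{g:\|g\|_{C^s}\le1\}$. The volume of a set $S$ is $|S|$, and the $p$-th quantile of a random variable $W$ is $F_W^{-1}(p)$. Positive constants $c,C$ depend only on $(\alpha,\beta,s,d)$ and may change from line to line.

## 2 Known Rates for Robust Methods

Consider first a single unconditional mean. Truncation at level $T$ gives bias $O(T^{1-\alpha})$ and variance $O(T^{2-\alpha}/n)$. The best $T$ gives squared error $n^{-2/q}$, and this order is optimal [2, 3].

With $D$ regression parameters and unstructured noise, the same calculation gives $(D/n)^{2/q}$. See [4, 5] for linear models, and [6] for general classes under absolute loss. For $g\in\mathcal G$ this leads to the *unstructured rate*

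$$n^{-2/(q+d/s)}. \tag{3}$$

If instead the conditional variance is bounded, the rate is the classical $n^{-2/(2+d/s)}$ [7]; see [8] for a recent general treatment. A method that paid for the heavy tail only once would add the cost of one mean to the classical rate. It would thus attain the *ideal rate*

$$n^{-2/\kappa_*},\qquad \kappa_*=\max\{q,\ 2+d/s\}. \tag{4}$$

Several results point towards (4). For additive noise, one can estimate the slopes robustly and treat the intercept separately, using quantiles [1] or two levels of Huber truncation [9]. Linear combinations of quantile regressions extend this idea to heteroscedastic noise [10]. Zhao and Yang [11] obtain the classical entropy rate in location-scale models when the noise density is fixed, known and regular, and the scale class is no richer than the mean class. Chiou and Müller [12] show that an unknown variance function of the mean causes no asymptotic loss in parametric quasi-likelihood.

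None of these results gives the risk in (1) uniformly over a moment class. To our knowledge, its position between (3) and (4) was not known. Three difficulties arise:

(i) A change of scale can hide a change of mean from nearly all observations.

(ii) The bias of a robust estimator is a function of $g(X)$, which is itself unknown.

(iii) That function can be harder to estimate than $g$. At accuracy $\delta$, a Lipschitz function of one variable has about $\delta^{-1}$ parameters, whereas $g$ has about $\delta^{-d/s}$.

## 3 Minimax Regression for Asymmetric Tails

### 3.1 Introductory Example

We begin with difficulty (i). For $a>0$, let

$$Z=a(W-1),\qquad W\ \text{gamma distributed with mean }1\text{ and shape }(2a)^q. \tag{5}$$

This noise is centered, continuous, and satisfies $E|Z|^\alpha\le1$. Suppose that $g=g_0+u$, and that $\sigma$ can be chosen so that $\sigma(g(x))=1+u(x)/a$. Then (1) becomes

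$$Y=g_0(X)-a+\big(a+u(X)\big)W. \tag{6}$$

For small $a$, the variable $W$ is usually close to zero, so $u$ has almost no effect on any fixed conditional quantile. The whole sample carries Kullback–Leibler information of order only $na^{q-2}\|u\|^2$ about $u$. The smoothness of $\sigma$ limits how small $a$ can be.

Take $d=1$, $s=2$, $\beta=1$ and $\alpha=5/3$, so that $q=5/2$. Let $g_0(x)=x/2$, and let $u$ consist of bumps of width $w$ and height of order $w^2$. Since $g$ is increasing, the required $\sigma$ exists, and it is Lipschitz when $a=w$.

The information about one bump is of order $nw^{11/2}$. Thus the bumps cannot be reliably detected when $w=n^{-2/11}$, and the risk is at least of order $w^4=n^{-8/11}$. For these parameters, classical regression and the estimation of one heavy-tail mean both have the faster rate $n^{-4/5}$.

### 3.2 Algorithm

We handle difficulty (ii) by improving a pilot estimate $f\in\mathcal G$ in successive rounds. The algorithm has a small constant $\lambda$ and a large constant $K$. In round $l\ge1$, put

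$$\delta=2^{-l},\qquad w=1/\lceil\lambda^{-1}\delta^{-1/s}\rceil,\qquad N=\lceil K\delta^{-\kappa}\rceil,\qquad J=\lfloor lb/\beta\rfloor.$$

Partition $[0,1]^d$ into cubes $Q$ of side $w$. A *step function* is a function that is constant on each cube. A *dyadic interval* has the form $[k2^{-j},(k+1)2^{-j})$, and a *bin* is a dyadic interval of length $\delta$. The following lemma lets us subsample each cube so that $f(X)$ is nearly uniform on a dyadic interval.

> **Lemma 1.** There are constants $c_0,C$ such that the following holds for all sufficiently small $\lambda$. For each $f\in\mathcal G$ and each $Q$, there is a dyadic interval $I_Q\subset[-2,2)$ with $\delta\le|I_Q|\le1$. There are also disjoint Borel sets $S_{Q,B}\subset Q$, one for each of the $m_Q=|I_Q|/\delta$ bins $B\subset I_Q$, such that
>
> (a) $|S_{Q,B}|\ge c_0|Q|/m_Q$;
>
> (b) $f(x)$ is within $C\delta$ of $B$ for all $x\in S_{Q,B}$;
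>
> (c) if $s>1$, then $w|\nabla f|\le C|I_Q|$ on $Q$
>
> (proof in appendix B).

We call the sets $S_{Q,B}$ *strata*. After subsampling, cubes with the same $I_Q$ have nearly the same truncation bias. This addresses difficulty (iii), because only the averages of the bias over the intervals $I_Q$ need to be removed.

For $0\le j\le J$, let $D_j(Q)$ be the shortest dyadic interval that contains $I_Q$ and has length at least $2^{-j}$. Let $\mathcal V_j$ be the space of step functions whose value on $Q$ is

$$\frac1{|I_Q|}\int_{I_Q}\pi_{D_j(Q)}(t)\,dt, \tag{7}$$

where one polynomial $\pi_D$ of degree less than $\beta$ is chosen freely for each interval $D$. Since $D_{j+1}(Q)$ determines $D_j(Q)$, these spaces increase with $j$. Put $\mathcal V_{-1}=\{0\}$, and let $\mathcal V_{J+1}$ consist of all step functions. For $0\le j\le J+1$, let $\Pi_j$ be the $L_2$ projection onto the orthogonal complement of $\mathcal V_{j-1}$ in $\mathcal V_j$.

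Finally, fix a $C^\infty$ function $\psi$ with $\psi(y)=y$ for $|y|\le4$, $\psi(y)=0$ for $|y|\ge5$, and $|\psi(y)|\le|y|$ everywhere. Define

$$\psi_T(y)=T\psi(y/T),\qquad T_j=\Big(\frac{2^{-j\beta}}{\lambda\delta}\Big)^{q-1}\quad(0\le j\le J+1). \tag{8}$$

**Algorithm (level-set truncation)**

**Input:** $n$ data pairs and the parameters $(\alpha,\beta,s,d)$.

Start from $f_1=0$. For $l=1,2,\ldots$, as long as $N$ unused pairs remain, set $f=f_l$ and do the following.

(1) Take $N$ unused pairs. From each stratum of each $Q$, retain the first $k_Q=\lceil c_0N|Q|/(4m_Q)\rceil$ of them. If some stratum has too few, set $f_{l+1}=f$ and end the round.

(2) Let $y(T)$ be the step function whose value on $Q$ is the average of $\psi_T(Y_i)-f(X_i)$ over the pairs retained in $Q$. Compute

$$\hat u=\sum_{j=0}^{J+1}\Pi_j\,y(T_j).$$

(3) Let $f_{l+1}$ be a point nearest to $f+\hat u$ in a fixed finite subset of $\mathcal G$ that is a $\lambda\delta$-net for $\|\cdot\|$.

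**Output:** the last estimate constructed.

As in RRAT, large observations are allowed to influence only a few directions. Here the number of directions increases gradually as the truncation level decreases. Truncating at a different level on each scale is a familiar device in chaining [13]. The main work is to show that the spaces $\mathcal V_j$ are small enough, and for this we use Yomdin's theorem on near-critical values [14].

### 3.3 The Class of Problems and Its Minimax Risk

Fix $d\ge1$, $s,\beta>0$ and $1<\alpha<2$. Let $\mathcal P$ be the class of distributions (1) satisfying the following conditions.

- **(A1)** $X$ has a density on $[0,1]^d$ with values in $[1/2,2]$.
- **(A2)** $g\in\mathcal G$.
- **(A3)** $\sigma:\mathbb R\to[1/2,2]$ and $\|\sigma\|_{C^\beta}\le2$.
- **(A4)** $Z$ is independent of $X$, $EZ=0$ and $E|Z|^\alpha\le1$.

The noise need not have a density, so an atom corresponding to "no claim" is allowed. The next two theorems show that the minimax risk over $\mathcal P$ has order $n^{-2/\kappa}$, with $\kappa$ as in (2).

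> **Theorem 1.** For every $n\ge1$ there is a noise law of the form (5) with the following property. Under this noise and uniform $X$, every estimator has risk at least $c\,n^{-2/\kappa}$ for some $g$ and $\sigma$ satisfying (A2) and (A3) (proof in appendix A).

In particular, the bound applies to RRAT with any number of quantiles and any combining function.

> **Theorem 2.** There are $\lambda$ and $K$, depending only on $(\alpha,\beta,s,d)$, such that level-set truncation has risk at most $C\,n^{-2/\kappa}$ for every $n\ge1$ and every distribution in $\mathcal P$ (proof in appendix B).

The algorithm does not use $\sigma$, the law of $Z$, or the density of $X$.

For every $\beta>0$ we have $\kappa_*\le\kappa<q+d/s$. The exponent $\kappa_2$ is strictly the largest of the three exactly when

$$\beta(q-2)<1\quad\text{and}\quad (sb-\beta)(q-2)>d-1.$$

In this region the rate depends on both smoothness parameters but not on the dimension.

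### 3.4 Some Properties of the Rate

The first property says when the conclusion of [1] for additive noise, that the tail is paid for once, carries over to $\mathcal P$.

> **Property 1.** The minimax risk over $\mathcal P$ has the ideal order (4) for all $s$ and $d$ if and only if $\beta\ge\max\{1,(\alpha-1)/(2-\alpha)\}$ (proof in appendix C).

Thus a Lipschitz scale function always suffices precisely when $\alpha\le3/2$.

Next, suppose that part of the model is revealed to the estimator, while the worst case is still taken over all of $\mathcal P$.

> **Property 2.** The minimax risk has order $n^{-2/\kappa'}$, where
>
> - $\kappa'=\max\{\kappa_0,\kappa_1,\kappa_2\}$ if the law of $Z$ is revealed;
> - $\kappa'=\max\{\kappa_0,\kappa_1\}$ if $\sigma$ is revealed;
> - $\kappa'=\kappa_1$ if both are revealed
>
> (proof in appendix D).

Not knowing the relation between mean and scale can therefore cost a power of $n$. This contrasts with the setting of [12], where it costs nothing asymptotically.

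Finally, the identification theorems of [1] place no quantitative restriction on $\sigma$. The monotonicity condition under which one quantile suffices concerns the map $t\mapsto t+F_Z^{-1}(p)\sigma(t)$. These hypotheses alone give no gain in the minimax rate.

> **Property 3.** Replace (A3) by the requirement that $\sigma:\mathbb R\to[1/2,2]$ be nondecreasing and $C^\infty$, with no bound on its derivatives. Require also that $Z$ be continuous and that $t+F_Z^{-1}(p)\sigma(t)$ be strictly increasing in $t$ for every $p\in(0,1)$. The minimax risk then has the unstructured order (3). It has the same order when (1) is dropped and one assumes only (A1), (A2), $E[Y|X]=g(X)$ and $E[|Y-g(X)|^\alpha\,|\,X]\le2^\alpha$ (proof in appendix E).

The upper bound in Property 3 is the standard truncation bound, and is included for completeness.

## 4 Numerical Examples

Table 1 evaluates the formulas for $\alpha=5/3$ and $s=2$, where $\kappa_0=5/2$. The second row is the example of subsection 3.1.

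| $d$ | $\beta$ | $\kappa_1$ | $\kappa_2$ | unstructured (3) | **minimax** | ideal (4) |
|---|---|---|---|---|---|---|
| 1 | 1/2 | 11/4 | 23/8 | $n^{-2/3}$ | $n^{-16/23}$ | $n^{-4/5}$ |
| 1 | 1 | 5/2 | 11/4 | $n^{-2/3}$ | $n^{-8/11}$ | $n^{-4/5}$ |
| 1 | 2 | 5/2 | 5/2 | $n^{-2/3}$ | $n^{-4/5}$ | $n^{-4/5}$ |
| 2 | 1/2 | 13/4 | 23/8 | $n^{-4/7}$ | $n^{-8/13}$ | $n^{-2/3}$ |
| 2 | 1 | 3 | 11/4 | $n^{-4/7}$ | $n^{-2/3}$ | $n^{-2/3}$ |

Table 1: Orders of the risk. For these parameters, a Lipschitz scale function gives the ideal rate in two dimensions but not in one.

## 5 Conclusion

We have found the minimax rate, up to constants, for Hölder regression with a Hölder mean-dependent scale under (A1)–(A4). It is governed by three obstacles: estimating one heavy-tail mean, separating local changes of mean from changes of scale, and learning the scale function.

The least favorable noise law generally changes with $n$, so a fixed law may permit faster convergence. Our estimator uses $\alpha$, $\beta$ and $s$, and we make no claim about its computational cost. We have not addressed adaptation to these parameters.

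## A Proof of Theorem 1

**proof:** The noise (5) satisfies (A4). Indeed, $E|W-1|\le2$ and $E(W-1)^2=(2a)^{-q}$, so Hölder's inequality gives

$$E|Z|^\alpha\le a^\alpha\,2^{2-\alpha}(2a)^{-q(\alpha-1)}=2^{2-2\alpha}\le1.$$

**A common reduction.** For $\tau\in\{0,1\}^M$, let $g_\tau=g_0+u_\tau$ with $u_\tau=\sum_{i=1}^M\tau_i\phi_i$. Assume that the $\phi_i$ have disjoint supports and a common squared norm of order $\delta^2/M$. Suppose that each pair $(g_\tau,\sigma_\tau)$ satisfies (A2), (A3) and

$$\sigma_\tau(g_\tau(x))=1+u_\tau(x)/a. \tag{9}$$

By (6), the conditional law of $Y-g_0(X)+a$ is gamma with shape $(2a)^q$ and mean $a+u_\tau(X)\in[a/2,2a]$. Two gamma laws with this shape and with ratio of means $r\in[1/4,4]$ have Kullback–Leibler divergence

$$(2a)^q(r-1-\log r)\le Ca^q(r-1)^2.$$

If $\tau$ and $\tau'$ differ in one coordinate, the divergence between the laws of the samples is therefore at most $Cna^{q-2}\delta^2/M$.

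Assouad's lemma [15, Theorem 2.12] states that if all these divergences are at most $C_0$, then every estimator of $\tau$ has expected Hamming loss at least $Me^{-C_0}/4$ for some $\tau$. Given $\hat g$, estimate $\tau_i$ by choosing the closer of $g_0$ and $g_0+\phi_i$ on the support of $\phi_i$. Each error contributes at least $\|\phi_i\|^2/4$ to $\|\hat g-g_\tau\|^2$. Hence

$$na^{q-2}\delta^2/M\le C\quad\Longrightarrow\quad\max_\tau E_\tau\|\hat g-g_\tau\|^2\ge c\delta^2. \tag{10}$$

We give one construction for each exponent. We use the scaling inequality $\|w^rh(\cdot/w)\|_{C^r}\le\|h\|_{C^r}$, valid for $0<w\le1$. The letter $\phi$ denotes a fixed nonzero $C^\infty$ function with values in $[0,1]$, supported inside the open unit cube of the appropriate dimension.

**The exponent $\kappa_0$.** Take $M=1$, $a=\delta=n^{-1/q}$, $g_\tau\equiv\tau\delta$ and $\sigma_\tau\equiv1+\tau$. Then (9) holds and $na^{q-2}\delta^2=1$.

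**The exponent $\kappa_1$.** Take $w=1/\lceil n^{1/(s\kappa_1)}\rceil$, $\delta=w^s$, $M=w^{-d}$ and $g_0=0$. Let $\phi_i(x)=c_1\delta\,\phi((x-x_i)/w)$, where the $x_i$ are the lower corners of the grid cubes of side $w$. For small $c_1$, every $g_\tau$ belongs to $\mathcal G$ and takes values in $[0,\delta]$.

Fix a $C^\infty$ function $\chi$ such that $\chi(t)=t$ on $[0,1]$, $0\le\chi'\le1$, and $\chi'$ has compact support. For all $\tau$ use the same scale function,

$$\sigma(t)=\begin{cases}1+c_2\delta^\beta\chi(t/\delta),&\beta\le1,\\ 1+c_2\chi(t),&\beta>1.\end{cases} \tag{11}$$

For small $c_2$ it satisfies (A3), and (9) holds with $a=\delta^{1-b}/c_2$. Moreover,

$$na^{q-2}\delta^2/M=Cn\delta^{(1-b)(q-2)+2+d/s}=Cn\delta^{\kappa_1}\le C.$$

**The exponent $\kappa_2$.** This construction is needed only if $\kappa_2>\kappa_1$. That forces $s>1$, since $s\le1$ gives $\beta/s\ge b$ and hence $\kappa_2\le\kappa_1$.

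Take $w=1/\lceil n^{1/(s\kappa_2)}\rceil$, $\delta=w^s$, $M=1/w$ and $a=w^{s-\beta}$. On $\mathbb R$ define

$$\Psi_\tau(z)=\sum_{i=1}^M\tau_i\phi(z-i+1),\qquad H_\tau(z)=z/2+c_1w^{s-1}\Psi_\tau(z).$$

For all sufficiently small $c_1$ we have $H_\tau'\ge1/4$. Each derivative of $H_\tau$ of positive order is bounded uniformly in $\tau$, $w$ and such $c_1$. Thus $H_\tau$ is a bijection of $\mathbb R$, and $\Psi_\tau\circ H_\tau^{-1}$ has uniformly bounded derivatives of each order. Writing $x^{(1)}$ for the first coordinate of $x$, put

$$g_\tau(x)=wH_\tau(x^{(1)}/w)=\frac{x^{(1)}}2+c_1\delta\,\Psi_\tau(x^{(1)}/w),$$

$$\sigma_\tau(t)=1+c_1w^\beta\,\Psi_\tau\big(H_\tau^{-1}(t/w)\big).$$

For small $c_1$, the scaling inequality gives (A2) and (A3). Substitution gives (9). Finally,

$$na^{q-2}\delta^2/M=nw^{(s-\beta)(q-2)+2s+1}=nw^{s\kappa_2}\le1.$$

In the construction for $\kappa_i$ we have $\delta\ge cn^{-1/\kappa_i}$, and the noise law does not depend on $\tau$. Applying (10) to the construction with the largest $\kappa_i$ proves the theorem. **Q.E.D.**

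## B Proof of Theorem 2

**proof:** We first analyze one round with a fixed pilot $f\in\mathcal G$. Write

$$u=g-f,\qquad \rho^2=\|u\|^2+\delta^2,\qquad\theta=\beta(q-2).$$

Until the last step, constants $c,C$ do not depend on $\lambda$ or $K$, while $c_\lambda,C_\lambda$ may depend on $\lambda$. We take $K\ge1$ and $\lambda\le2^{-\beta}$. The definitions give

$$\tfrac12\lambda\delta^{1/s}\le w\le\lambda\delta^{1/s},\qquad 2^{-(J+1)\beta}<\delta^b\le2^{-J\beta}. \tag{12}$$

In particular, every $T_j$ is at least 1.

### B.1 The strata: proof of Lemma 1

Let $x_Q$ be the lower corner of $Q$. Let $\pi$ be the Taylor polynomial at $0$, of degree $\lceil s\rceil-1$, of the map $z\mapsto f(x_Q+wz)$ on $[0,1]^d$. The error of this approximation is at most $Cw^s\le C\delta$. If $s>1$, the same bound holds for the error in the gradient with respect to $z$. Put

$$L=\max_i\max_{[0,1]^d}|\partial_i\pi|.$$

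We distinguish two cases, using a constant $C_1$ chosen below.

Suppose that $L\le C_1\delta$, as is always the case for $s\le1$. Let $I_Q$ be the bin containing $f(x_Q)$, and let $Q$ be the only stratum. All the assertions follow.

Suppose that $L>C_1\delta$. By equivalence of norms on polynomials of bounded degree, the second derivatives of $\pi$ are at most $CL$ in absolute value. Hence there are an index $i$ and a subcube of constant side $c_1$ on which $|\partial_i\pi|\ge L/2$.

Consider the segments that cross this subcube in direction $i$. The image under $\pi$ of the central segment is an interval of length at least $c_1L/2$. Move each of the other coordinates by at most $c_2=c_1/(8d)$. The values at the endpoints then change by at most $c_1L/8$, so the image of every such segment contains the middle half of that interval.

This middle half contains a dyadic interval $I_Q$ with

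$$c_1L/16<|I_Q|\le c_1L/8.$$

Taking $C_1=16/c_1$ ensures $|I_Q|\ge\delta$. Since $L\le Cw$ and $|\pi|\le1+Cw^s$, a small $\lambda$ ensures $|I_Q|\le1$ and $I_Q\subset[-2,2)$.

Let $S_{Q,B}=\{x_Q+wz\in Q:\pi(z)\in B\}$. On each of the segments above, the set $\{\pi\in B\}$ has length at least $\delta/L$. By Fubini's theorem,

$$|S_{Q,B}|\ge(2c_2)^{d-1}|Q|\,\delta/L\ge c_0|Q|/m_Q.$$

This is (a). Assertions (b) and (c) follow from the Taylor bounds and $L+\delta\le C|I_Q|$. This proves Lemma 1.

### B.2 The retained sample

By (A1) and (a), the expected number of observations in a stratum of $Q$ is at least $c_0N|Q|/(2m_Q)$. This is at least $c_\lambda K/\delta$, because $m_Q\le1/\delta$ and $\kappa\ge2+d/s$.

Step (1) can fail only if some stratum receives less than half its expected number. There are at most $C_\lambda\delta^{-1-d/s}$ strata, so the binomial Chernoff bound gives

$$P(\text{failure})\le C_\lambda\delta^{-1-d/s}e^{-c_\lambda K/\delta}\le C_\lambda\delta^2/K. \tag{13}$$

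For the analysis, extend the sample of this round to an infinite i.i.d. sequence, and define $y(T)$ and $\hat u$ from the first $k_Q$ observations in each stratum. They agree with the algorithm unless step (1) fails. The retained observations are now independent, and each has the law of $(X,Y)$ conditioned on its stratum.

For each $Q$, define a random pair $(\xi_Q,U_Q)$ as follows. Choose a bin $B\subset I_Q$ uniformly. Then draw $\xi_Q$ from the law of $X$ given $X\in S_{Q,B}$, and draw $U_Q$ uniformly from $B$. By (A1) and Lemma 1,

$$U_Q\text{ is uniform on }I_Q,\qquad |f(\xi_Q)-U_Q|\le C\delta,\qquad \xi_Q\text{ has density at most }C/|Q|. \tag{14}$$

Let $\bar u$ be the step function with values $E\,u(\xi_Q)$. We claim that

$$\|\bar u-u\|\le C\lambda^{\min(s,1)}\rho. \tag{15}$$

On $Q$, the difference $|\bar u-u|$ is at most the oscillation of $u$. For $s\le1$ this is at most $Cw^s\le C\lambda^s\delta$, which proves the claim.

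For $s>1$, enclose $Q$ in a cube $Q^*\subset[0,1]^d$ of side $v=\delta^{1/s}$. Taylor approximation on $Q^*$ and equivalence of norms on polynomials give

$$v^2\sup_{Q^*}|\nabla u|^2\le C\Big(v^{-d}\int_{Q^*}u^2+\delta^2\Big).$$

Since $w\le\lambda v$, the squared oscillation on $Q$ is at most $C\lambda^2$ times the expression in parentheses. Each point belongs to at most $(2v/w)^d$ of the cubes $Q^*$. Multiplying by $|Q|$ and summing proves (15).

### B.3 The truncation bias

Put $\zeta=1+|Z|$ and

$$A(T)=E[\zeta\,1\{\zeta>T\}],\qquad V(T)=E[\min(\zeta,T)^2].$$

The $T_j$ form a geometric sequence with ratio $2^{-\beta(q-1)}$. Since $1<\alpha<2$,

$$\sum_{j:T_j<\zeta}(T_j^{\alpha-1}\zeta+T_j^\alpha)+\sum_{j:T_j\ge\zeta}T_j^{\alpha-2}\zeta^2\le C\zeta^\alpha.$$

Taking expectations yields

$$\sum_jT_j^{\alpha-1}A(T_j)+\sum_jT_j^{\alpha-2}V(T_j)\le C. \tag{16}$$

This bound on the whole sum is what avoids logarithmic factors.

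For $T\ge1$ and $(t,r)\in[-2,2]\times[1/2,2]$, define

$$\Phi_T(t,r)=E[\psi_T(t+rZ)-(t+rZ)],\qquad h_T(t)=\Phi_T(t,\sigma(t)).$$

Then $E[\psi_T(Y)|X]=g(X)+h_T(g(X))$.

If $|Z|\le T$, the integrand defining $\Phi_T$ vanishes on the whole rectangle. If $|Z|>T$, the integrand and its first derivatives in $(t,r)$ are bounded by $C|Z|$. Its derivatives of order $m\ge2$ vanish unless $|t+rZ|\le5T$, which forces $|Z|\le14T$. They are therefore bounded by

$$C_mT^{1-m}|Z|^m\,1\{|Z|\le14T\}\le C_m'|Z|.$$

Differentiating under the expectation and applying the chain rule, we obtain

$$\|\Phi_T\|_{C^m}\le C_mA(T)\ \text{ for every }m,\qquad \|h_T\|_{C^\beta[-2,2]}\le CA(T). \tag{17}$$

Let $\bar h_T$ be the step function whose value on $Q$ is the average of $h_T$ over $I_Q$. Then

$$E\,y(T)=\bar u+\bar h_T+\epsilon_T,$$

where $\epsilon_T$ has the value $E[h_T(g(\xi_Q))-h_T(U_Q)]$ on $Q$.

By (17), $h_T$ is $b$-Hölder with constant $CA(T)$. Using (14), Jensen's inequality and $\rho\ge\delta$, we get

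$$\|\epsilon_T\|\le CA(T)\Big(\int(|u|+\delta)^{2b}\Big)^{1/2}\le CA(T)\rho^b\le CA(T)\,\delta^b\,\frac\rho\delta. \tag{18}$$

Next we show that

$$\operatorname{dist}(\bar h_T,\mathcal V_j)\le CA(T)2^{-j\beta}\qquad(-1\le j\le J). \tag{19}$$

For $j=-1$ this follows directly from (17). For $j\ge0$, choose the polynomials in (7) as follows.

- If $|D|=2^{-j}$, take a Taylor polynomial of $h_T$ on $D$. Its error is at most $CA(T)2^{-j\beta}$.
- If $|D|>2^{-j}$, every cube with $D_j(Q)=D$ has $I_Q=D$. Take the constant equal to the average of $h_T$ over $D$, which gives no error.

This proves (19).

The projection $\Pi_j$ annihilates $\mathcal V_{j-1}$, and (12) gives $\delta^b\le C2^{-j\beta}$ for $j\le J+1$. Hence (18), (19) and (8) give

$$\|\Pi_j(\bar h_{T_j}+\epsilon_{T_j})\|\le CA(T_j)\,2^{-j\beta}\frac\rho\delta=C\lambda\rho\,T_j^{\alpha-1}A(T_j).$$

The $\Pi_j$ sum to the identity on step functions. By (16),

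$$\|E\hat u-\bar u\|\le C\lambda\rho. \tag{20}$$

### B.4 The dimensions

We use the following result of Yomdin [14]; see also [16, Chapter 1].

> **Quantitative Sard theorem for polynomials.** Let $\pi$ be a real polynomial of degree at most $k$ on $\mathbb R^d$, and let $\eta>0$. Consider the points of a ball of radius $r$ at which $|\nabla\pi|\le\eta$. The values of $\pi$ at these points can be covered by $C(d,k)$ intervals of length $\eta r$.

We shall prove that

$$\dim\mathcal V_j\le C_\lambda\,\delta^{q-\kappa}\,2^{j\theta}\qquad(0\le j\le J+1). \tag{21}$$

For $j=J+1$, the dimension is $w^{-d}\le C_\lambda\delta^{-d/s}$. Since $2^{(J+1)\theta}\ge\delta^{-b(q-2)}$, the bound follows from $\kappa\ge\kappa_1=q+d/s-b(q-2)$.

For $0\le i\le J$, let $M_i$ be the number of dyadic intervals of length $2^{-i}$ that contain some $I_Q$. Put $\nu=i/l$, so that $2^{-i}=\delta^\nu$ and $0\le\nu\le b/\beta\le1$. We claim that

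$$M_i\le C_\lambda\delta^{-\mu(\nu)},\qquad
\mu(\nu)=\begin{cases}\nu,&\nu\le1/s,\\[2pt] \dfrac1s+\dfrac{(d-1)(\nu-1/s)}{s-1},&1/s<\nu\le1.\end{cases} \tag{22}$$

The first case is the trivial bound $M_i\le4\cdot2^i$.

In the second case $s>1$. Write $\Delta=2^{-i}$ and define $v$ by $v^{s-1}=\Delta\delta^{-1/s}$. Then $\delta^{1/s}\le v\le1$ and $v^s\ge\Delta\ge\delta$.

Let $D$ be an interval counted by $M_i$, say $D\supset I_Q$, and take a point $x$ in a stratum of $Q$. By Lemma 1 and (12),

$$\operatorname{dist}(f(x),D)\le C\delta,\qquad|\nabla f(x)|\le C\Delta/w\le C_\lambda v^{s-1}.$$

Cover $[0,1]^d$ by $Cv^{-d}$ subcubes of side $v$, and fix a Taylor polynomial $\pi$ of $f$, of degree $\lceil s\rceil-1$, on each. On a subcube containing $x$,

$$|\pi(x)-f(x)|\le Cv^s,\qquad|\nabla\pi(x)|\le C_\lambda v^{s-1}.$$

By Yomdin's theorem, $\pi(x)$ lies in one of $C$ intervals of length $C_\lambda v^s$ that depend only on the subcube. After these intervals are enlarged by $Cv^s$ on each side, one of them contains $D$.

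All the disjoint intervals counted by $M_i$ thus lie in a set of length at most $C_\lambda v^{s-d}$. Therefore

$$M_i\le C_\lambda v^{s-d}/\Delta=C_\lambda v^{1-d}\delta^{-1/s},$$

which is (22).

The function $\mu(\nu)-\theta\nu$ is continuous and piecewise linear. Its maximum on $[0,b/\beta]$ is attained at an endpoint, or at $1/s$ if that point lies in the interval. Since $\mu\le d/s$ on $[0,1]$, its values at these points are:

- at $\nu=0$, exactly $0=\kappa_0-q$;
- at $\nu=b/\beta$, at most $d/s-b(q-2)=\kappa_1-q$;
- at $\nu=1/s$, exactly $(1-\theta)/s=\kappa_2-q$.

It follows that $M_i\le C_\lambda\delta^{q-\kappa}2^{i\theta}$. For $j\le J$, definition (7) gives $\dim\mathcal V_j\le\lceil\beta\rceil\sum_{i\le j}M_i$. Since $\theta>0$, summing the geometric series proves (21).

### B.5 The variance and the iteration

We have $|\psi_T(Y)-f(X)|\le C\min(\zeta,T)$, and $Z$ is independent of $X$. The values of $y(T)$ on different cubes are independent, and the value on $Q$ has variance at most

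$$\frac{CV(T)}{m_Qk_Q}\le\frac{CV(T)}{N|Q|}.$$

For any step function $e$ with $\|e\|=1$, it follows that $\operatorname{Var}\langle e,y(T)\rangle\le CV(T)/N$.

The ranges of the $\Pi_j$ are orthogonal, and (8) gives $2^{j\theta}=(\lambda\delta)^{2-q}T_j^{\alpha-2}$. Using (21) and then (16), we obtain

$$E\|\hat u-E\hat u\|^2\le\frac CN\sum_j\dim(\mathcal V_j)\,V(T_j)\le\frac{C_\lambda\delta^{2-\kappa}}N\sum_jT_j^{\alpha-2}V(T_j)\le\frac{C_\lambda\delta^2}K. \tag{23}$$

The finite net in step (3) exists by the Arzelà–Ascoli theorem. If step (1) succeeds, then $\|f_{l+1}-g\|\le2\|\hat u-u\|+\lambda\delta$. If it fails, then $\|f_{l+1}-g\|\le2$. Combining (13), (15), (20) and (23),

$$E\|f_{l+1}-g\|^2\le C\lambda^{2\min(s,1)}\rho^2+C_\lambda\delta^2/K.$$

Choose $\lambda$ small and then $K$ large, so that the right side is at most $\rho^2/5$.

Each pilot takes finitely many values and is independent of the observations used in its round. We may therefore condition on it, and obtain

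$$E\|f_{l+1}-g\|^2\le\tfrac15\big(E\|f_l-g\|^2+4^{-l}\big).$$

Since $\|f_1-g\|\le1$, induction gives $E\|f_l-g\|^2\le4^{1-l}$.

Let $l$ be the first round for which too few observations remain. Then $n<\sum_{i\le l}\lceil K2^{i\kappa}\rceil\le C2^{l\kappa}$. The output is $f_l$, and its risk is at most $4^{1-l}\le Cn^{-2/\kappa}$. **Q.E.D.**

## C Proof of Property 1

**proof:** Note that $(\alpha-1)/(2-\alpha)=1/(q-2)$. If $\beta\ge1$ and $\beta(q-2)\ge1$, then $\kappa_1=2+d/s$ and $\kappa_2\le q$, so $\kappa=\kappa_*$.

If $\beta<1$, choose $d/s\ge q-2$. Then $\kappa_*=2+d/s<\kappa_1$. If $\beta(q-2)<1$, choose $d/s\le q-2$. Then $\kappa_*=q<\kappa_2$. Theorems 1 and 2 complete the proof. **Q.E.D.**

## D Proof of Property 2

**proof:** The case of a known noise law follows from Theorems 1 and 2, since Theorem 1 uses a single law.

**Lower bounds.** The construction for $\kappa_1$ in appendix A uses a single scale function and a single noise law, so it applies in both remaining cases. The two distributions in the construction for $\kappa_0$ can also be written with the common scale $\sigma\equiv2$ and the noises $Z/2$ and $Z$. That bound therefore holds when only $\sigma$ is revealed.

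**Upper bound for known $\sigma$.** Choose an integer $m\ge1$ such that $\beta'=mb$ satisfies $\beta'(q-2)\ge1$. In (7), use functions $\pi_D(t,\sigma(t))$, where $\pi_D$ is a polynomial in two variables of total degree less than $m$. There is still a bounded number of coefficients for each $D$.

Over an interval of length $2^{-j}$, the curve $(t,\sigma(t))$ has diameter at most $C2^{-jb}$. Taylor's formula for $\Phi_T$, together with (17), gives (19) with $\beta'$ in place of $\beta$.

Replace $\beta$ by $\beta'$ in the definitions of $J$, $T_j$ and $\theta$, take $\lambda\le2^{-\beta'}$, and leave $b$ unchanged. Inequality (18) is unaffected, and $b/\beta'\le1$. Appendix B therefore applies with the three exponents $\kappa_0$, $\kappa_1$ and $q+(1-\beta'(q-2))/s$. The last of these is at most $\kappa_0$.

**Upper bound when both are known.** Now $\bar h_T$ is known. Use $T=T_{J+1}$, $N=\lceil K\delta^{-\kappa_1}\rceil$ and $\hat u=y(T)-\bar h_T$. Then $E\hat u-\bar u=\epsilon_T$, so (20) follows from (18), (12) and (16). The variance is at most

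$$Cw^{-d}T^{2-\alpha}/N\le C_\lambda\delta^{-d/s-(1-b)(q-2)}/N\le C_\lambda\delta^2/K.$$

Bound (13) remains valid because $\kappa_1\ge2+d/s$. The iteration in B.5 gives risk at most $Cn^{-2/\kappa_1}$. **Q.E.D.**

## E Proof of Property 3

**proof:** The first class in the statement is contained in the second. It suffices to prove the lower bound for the first and the upper bound for the second.

For the lower bound, use the construction for $\kappa_1$ in appendix A with $\beta=b=0$, so that the exponent is $q+d/s$. By (11), $\sigma(t)=1+c_2\chi(t/\delta)$ and $a=\delta/c_2$. This $\sigma$ is nondecreasing and $C^\infty$, with values in $[1/2,2]$. Since $F_Z^{-1}(p)=a(F_W^{-1}(p)-1)$,

$$\frac d{dt}\big[t+F_Z^{-1}(p)\sigma(t)\big]=1-\chi'(t/\delta)+F_W^{-1}(p)\,\chi'(t/\delta)>0$$

for every $p\in(0,1)$. The construction thus lies in the first class, and (10) gives the lower bound.

For the upper bound, run the algorithm with $T=(\lambda\delta)^{1-q}$, $N=\lceil K\delta^{-q-d/s}\rceil$ and $\hat u=y(T)$. Since $E[|Y|^\alpha\,|\,X]\le C$, the conditional truncation bias is at most $CT^{1-\alpha}=C\lambda\delta$, which gives (20). The variance is at most $Cw^{-d}T^{2-\alpha}/N\le C_\lambda\delta^2/K$. Bounds (13) and (15) do not involve the noise. The iteration in B.5 gives risk at most $Cn^{-2/(q+d/s)}$. **Q.E.D.**
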